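# MUTUAL INFORMATION, GAUSSIAN COMPARISON AND CUMULATIVE RELATIVE ENTROPY RISK

Claude

*Autonomous unpublished manuscript*

Let a parameter $\Theta^*$ be drawn from a prior, and let $Y_1,\dots,Y_n$ be drawn independently from $P_{\Theta^*}$. The mutual information between the parameter and the sample is the Bayes risk of sequential prediction under relative entropy loss. Haussler and Opper bounded it on both sides by Laplace transforms of pairwise divergences. Their bounds hold for every family, but fail to meet even in the most regular examples.

We strengthen their theorem by adding a Gaussian field to the exponent of the transforms. For every family, every prior and every $n$, the sample carries at least as much information as an explicit Gaussian shift experiment. The inequality has no regularity condition and no error term. It rests on a Hilbertian divergence, which is the largest divergence for which such an inequality can hold. A companion upper bound replaces relative entropy by a divergence of third order. The new bounds contain the old ones as special cases. They agree to within $o(1)$ for regular parametric families, uniformly in the prior, and to within a factor $1+o(1)$ for regular infinite-dimensional families. For bounded densities we also bound the risk at every state of Nature, including states outside the model.

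*Key words and phrases.* Mutual information, relative entropy, Gaussian channel, Hilbertian metric, Bayes risk, minimax risk.

**1. Introduction.** A statistician who predicts each observation from the preceding ones pays a price for not knowing which member of a family $\{P_\theta\}$ generates them. Under relative entropy loss, the smallest average price over $n$ rounds is the mutual information $I(\Theta^*;Y^n)$. The same quantity is the average redundancy of the best code for the family. In statistical mechanics it is a quenched free energy.

The main theorem of Haussler and Opper [9] bounds this quantity using only the prior and divergences between pairs of distributions. Their proof uses Jensen's inequality to average out the fluctuations of the log-likelihood. This makes the bounds very general, but the fluctuations contribute to the answer, and in infinite dimensions they contribute at leading order.

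We show that the fluctuations can be retained, in Gaussian form, without any loss of generality. For distributions with densities $p$ and $q$, put

$$K(P,Q)=\int\Big\{|p-q|-\min(p,q)\,\Big|\log\frac pq\Big|\Big\}.$$

There is a centered Gaussian field with $\mathbb E(W_\theta-W_{\theta'})^2=2K(P_\theta,P_{\theta'})$, and we prove that for every prior $\mu$,

$$I(\Theta^*;Y^n)\ \ge\ -\int d\mu(\theta^*)\,\mathbb E\log\int d\mu(\theta)\exp\big[\sqrt n\,(W_\theta-W_{\theta^*})-nK(P_{\theta^*},P_\theta)\big]. \tag{1}$$

The right side still depends only on the prior and on pairwise distances. It is the best possible lower bound in terms of these distances, and in regular cases it is asymptotically exact.

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 contains the main theorem, the optimality of (1) and the bounds at every state of Nature. Section 5 gives conditions under which the bounds match and treats the minimax risk. Examples follow in Section 6 and open questions in Section 7.

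**2. Notation and conventions.** The sample space $Y$ is a complete separable metric space with a $\sigma$-finite measure $\nu$. Distributions $P,Q,\dots$ on $Y$ have densities $p,q,\dots$, and unmarked integrals are with respect to $\nu$. The set $\Theta$ is standard Borel, and densities are jointly measurable in $(\theta,y)$. Logarithms are natural, and $0\cdot\infty=0$. We write $D_{KL}$ for relative entropy and

$$h^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad I_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$

Mutual information under a prior $\pi$ other than $\mu$ is written $I_\pi$. We use the following standard facts [19]:

- the chain rule;
- the bound $I(U;V)\le\mathbb E D_{KL}(P_{V|U}\|Q)$ for any $Q$, and its conditional form;
- the Donsker–Varadhan inequality $\mathbb E\log F(U,V)\le I(U;V)+\log\mathbb E F(U,V')$, where $F\ge0$ and $V'$ is a copy of $V$ independent of $U$.

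Let $\theta\mapsto\Psi_\theta$ be a bounded measurable map into a separable Hilbert space. A *Gaussian observation of $\Psi$ of strength $s$* is $X=\sqrt s\,\Psi_{\Theta^*}+W$. This is read coordinatewise in an orthonormal basis, and $W$ is a sequence of independent standard normal variables. Given $\Theta^*=\theta$, the density of $X$ with respect to the law of $W$ is

$$g_\theta(x)=\exp\big[\sqrt s\,\langle\Psi_\theta,x\rangle-s\|\Psi_\theta\|^2/2\big].$$

By sufficiency, two conditionally independent observations of strengths $s$ and $s'$ are equivalent to one of strength $s+s'$.

**3. Statement of the problem: the gap between the Laplace bounds.** The Bayes strategy predicts with the mixture $M_{n,\mu}=\int P_\theta^n\,d\mu(\theta)$. Its cumulative risk at $\theta^*$ is

$$R_n(\theta^*)=D_{KL}(P^n_{\theta^*}\|M_{n,\mu}),$$

and its average risk is $I(\Theta^*;Y^n)$. The minimax risk $R_n^{\rm minimax}$ is the supremum of this average over priors [8]. Theorem 2 of [9] concerns the inequalities

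$$-\log\int e^{-n(1-\alpha)I_\alpha(P_{\theta^*}\|P_\theta)}d\mu(\theta)\ \le\ R_n(\theta^*)\ \le\ -\log\int e^{-nD_{KL}(P_{\theta^*}\|Q_\theta)}d\mu(\theta), \tag{2}$$

where $0<\alpha<1$ and $\{Q_\theta\}$ is arbitrary. It states that they hold on average over $\theta^*$, and that they hold to within $\gamma$ outside a set of prior measure $2e^{-\gamma}$. In the smooth $D$-dimensional example of [9], the two sides differ by $D\log2$. In its Wiener process example they differ by a factor of 2. Haussler and Opper ask for more precise bounds, for a treatment of dependent observations, and for bounds when the true distribution lies outside the family.

Clarke and Barron [4] found the exact asymptotics for smooth parametric families with smooth priors. The general results known to us lose at least a constant factor. These include the entropy bounds of Yang and Barron [22], the rate-distortion bounds of Jeon, Zhu and Van Roy [10], and the characterization for Gaussian mixtures by Jia, Polyanskiy and Wu [11]. The pairwise bounds of Kolchinsky and Tracey [12] have the form (2).

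Gaussian approximation is a familiar route to exact constants. Nussbaum [16] proved that sampling from sufficiently smooth densities bounded away from zero is asymptotically equivalent to a white noise model. Krzakala, Xu and Zdeborová [14] showed that mutual information in rank-one matrix estimation is asymptotically that of a Gaussian channel. Zou and Reeves [23] give nonasymptotic Gaussian comparisons for high-dimensional posteriors, and Teh and Polyanskiy [20] compare scalar Poisson and Gaussian mixtures. These results involve regularity conditions or error terms, whereas (1) has neither. An exact inequality between two *Gaussian* channels was proved by Aishwarya and Li [1]: contracting the input cannot increase the information.

In the language of Körner and Marton [13], (1) says that one channel is more capable than another. That this relation passes to products is known [5], and Lemma 5 below is that argument with an error term added. It is also known that some divergences, such as that of Jensen and Shannon, are squared Hilbertian metrics [6]. To our knowledge, the embedding of $K$ and the comparisons built on it are new.

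**4. Bounds on mutual information by Laplace transforms with a Gaussian field.** For $a,b\ge0$, let

$$\ell(a,b)=a\log\frac ab-a+b,\qquad \psi(a,b)=\min\{\ell(a,b),\ell(b,a)\},\qquad \tau(a,b)=\ell(a,b)\min\Big\{1,\Big|\frac ab-1\Big|\Big\}.$$

All three vanish at $(0,0)$, and $\ell(a,0)=\tau(a,0)=\infty$ for $a>0$. Then $D_{KL}(P\|Q)=\int\ell(p,q)$, and we define

$$K(P,Q)=\int\psi(p,q),\qquad T(P\|Q)=\int\tau(p,q).$$

The proof of Lemma 1 shows that $K$ is the divergence of Section 1. The divergence $T$ is of third order, since $\ell(a,1)\le(a-1)^2$ gives

$$T(P\|Q)\le\min\Big\{D_{KL}(P\|Q),\ \int\frac{|p-q|^3}{q^2}\Big\}. \tag{3}$$

Associate with $P$ the function $\Phi_P(y,u)=\log^+(p(y)/u)$ on $Y\times(0,\infty)$, and let $\|\cdot\|$ be the norm of $L^2(d\nu\,du)$.

LEMMA 1. *For all $P$ and $Q$, we have $\|\Phi_P\|^2=2$ and $K(P,Q)=\frac12\|\Phi_P-\Phi_Q\|^2$. Moreover,*

$$K\le D_{KL},\qquad h^2\le K\le2h^2\le K+T,\qquad K^2\le2T.$$

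PROOF. Let $0<a\le b=ae^t$. Then

$$\ell(a,b)=a\int_0^t(e^x-1)\,dx\le a\int_0^txe^x\,dx=\ell(b,a),$$

so $\psi(a,b)=a(e^t-1-t)$. Substituting $u=be^{-x}$ on $(a,b)$ gives

$$\frac12\int_0^\infty\Big(\log^+\frac bu-\log^+\frac au\Big)^2du=\frac{at^2}2+\frac b2\int_0^tx^2e^{-x}dx=\psi(a,b). \tag{4}$$

For $a=0$ the first and last expressions both equal $b$. Integration over $y$ proves the two identities. The inequality $K\le D_{KL}$ holds by definition.

Put $\rho=(b-a)/b=1-e^{-t}$. Then $\rho\psi$ is at most each of $\tau(a,b)$ and $\tau(b,a)$. We have

$$2(\sqrt a-\sqrt b)^2=a\sum_{i\ge2}(2-2^{2-i})\frac{t^i}{i!},$$

which lies between $\psi$ and $2\psi-at^2/2$. Since $e^{-t}\psi\le at^2/2$, it follows that

$$\psi\le2(\sqrt a-\sqrt b)^2\le(1+\rho)\psi.$$

This also holds for $a=0$, and it gives the middle chain of inequalities. Finally, $\psi\le b-a=\rho b$, so the Cauchy–Schwarz inequality gives

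$$K^2\le\int\max(p,q)\cdot\int\frac{\psi(p,q)^2}{\max(p,q)}\le2T.\qquad\square$$

Write $\Phi_\theta=\Phi_{P_\theta}$ and $W_\theta=\langle\Phi_\theta,W\rangle$. For a measurable cost $c(\theta^*,\theta)\in[0,\infty]$, define

$$L_s(\theta^*;c)=-\mathbb E\log\int d\mu(\theta)\exp\big[\sqrt s\,(W_\theta-W_{\theta^*})-sK(P_{\theta^*},P_\theta)-c(\theta^*,\theta)\big].$$

Put $L_s(\theta^*)=L_s(\theta^*;0)$ and $G_s=G_s(\mu)=\int L_s\,d\mu$.

To interpret these quantities, let $X$ be a Gaussian observation of $\Phi$ of strength $s$. Under $\theta^*$, the first two terms in the exponent add up to $\log(g_\theta(X)/g_{\theta^*}(X))$. Hence $L_s(\theta^*)$ is the relative entropy from the law of $X$ under $\theta^*$ to its mixture law. It is finite, and $G_s=I(\Theta^*;X)$. If $\mu_X$ denotes the posterior, then

$$L_s(\theta^*;c)-L_s(\theta^*)=-\mathbb E_{\theta^*}\log\int e^{-c(\theta^*,\theta)}d\mu_X(\theta). \tag{5}$$

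4.1. *Basic bounds.* In the following theorem, $j$ and $k$ count the observations that are replaced by Gaussian ones.

THEOREM 1. *Let $\mu$ be any prior, $\{Q_\theta\}$ any family of distributions and $0<\alpha<1$. Let $0\le j,k\le n$ be integers and let $m\ge0$ be real. Put*

$$c_-=(n-j)(1-\alpha)I_\alpha(P_{\theta^*}\|P_\theta),\qquad c_+=4k\,T(P_{\theta^*}\|Q_\theta)+(n-k)D_{KL}(P_{\theta^*}\|Q_\theta),$$

$$\underline L(\theta^*)=L_j(\theta^*;c_-),\qquad \overline L(\theta^*)=L_{m+k}(\theta^*)+L_m(\theta^*;c_+)-L_m(\theta^*).$$

1. *We have $\int\underline L\,d\mu\le I(\Theta^*;Y^n)\le\int\overline L\,d\mu$. In particular, taking $j=k=n$ and $m=0$,*

$$G_n\ \le\ I(\Theta^*;Y^n)\ \le\ G_n-\int d\mu(\theta^*)\log\int e^{-4nT(P_{\theta^*}\|Q_\theta)}d\mu(\theta). \tag{6}$$

2. *For each $\gamma>0$, all $\theta^*$ outside a set of $\mu$-measure at most $2e^{-\gamma}$ satisfy*

$$\underline L(\theta^*)-\gamma\ \le\ R_n(\theta^*)\ \le\ \overline L(\theta^*)+\gamma.$$

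The case $j=k=m=0$ is exactly Theorem 2 of [9], and the left side of (6) is (1).

We first compare a single observation with a Gaussian one, and then replace the observations one at a time. The upper and lower bounds are deduced from this, in that order.

LEMMA 2. *Let $U$ be a bounded random element of a separable Hilbert space, and let $v=\mathbb E\|U-\mathbb EU\|^2$. For any fixed $u_0$,*

$$\frac{sv}2-\frac{s^2}4\,\mathbb E\|U-u_0\|^4\le I(U;\sqrt s\,U+W)\le\frac{sv}2.$$

PROOF. Suppose first that the dimension is finite. Let $i(s)$ be the information, and let $C_s$ be the conditional covariance matrix of $U$ given the observation. Then $i'(s)=\frac12\mathbb E\operatorname{tr}C_s$ by [7], and $i''(s)=-\frac12\mathbb E\operatorname{tr}(C_s^2)$ by [18]. By Jensen's inequality,

$$0\le\mathbb E\operatorname{tr}(C_s^2)\le\mathbb E(\operatorname{tr}C_s)^2\le\mathbb E\|U-u_0\|^4.$$

Taylor's formula at $s=0$ gives the claim. In general, apply this to the first $d$ coordinates. Their information increases to the total information as $d\to\infty$. $\square$

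LEMMA 3. *Let $\xi$ and $\xi'$ be independent copies of a nonnegative integrable random variable. For every $b\ge0$,*

$$\mathbb E\,\ell(\xi,\mathbb E\xi)\le\tfrac12\mathbb E\,\psi(\xi,\xi')+2\,\mathbb E\,\tau(\xi,b).$$

This calculation is deferred to the Appendix.

LEMMA 4. *Let $X_1$ be a Gaussian observation of $\Phi$ of strength 1. For every prior $\pi$ and every distribution $Q$,*

$$I_\pi(\Theta^*;X_1)\le I_\pi(\Theta^*;Y_1)\le I_\pi(\Theta^*;X_1)+4\,\mathbb E\,T(P_{\Theta^*}\|Q).$$

PROOF. Let $\bar P=\int P_\theta\,d\pi$, and let $\Theta'$ be an independent copy of $\Theta^*$. By Lemma 1, the variance of $\Phi_{\Theta^*}$ is $v=\mathbb EK(P_{\Theta^*},P_{\Theta'})$. A variance is at most the mean squared distance to any fixed point. Lemmas 1 and 2 therefore give

$$I_\pi(\Theta^*;X_1)\le\frac v2\le\frac12\mathbb E\|\Phi_{\Theta^*}-\Phi_{\bar P}\|^2=\mathbb EK(P_{\Theta^*},\bar P)\le\mathbb ED_{KL}(P_{\Theta^*}\|\bar P)=I_\pi(\Theta^*;Y_1). \tag{7}$$

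For the other direction, apply Lemma 3 with $\xi=p_{\Theta^*}(y)$ and $b=q(y)$, and integrate over $y$. This gives $I_\pi(\Theta^*;Y_1)\le v/2+2\mathbb ET(P_{\Theta^*}\|Q)$. Lemma 2 with $u_0=\Phi_Q$ gives $v/2\le I_\pi(\Theta^*;X_1)+\mathbb EK(P_{\Theta^*},Q)^2$. Now use $K^2\le2T$. $\square$

LEMMA 5. *Let $X_1,\dots,X_k$ be Gaussian observations of $\Phi$ of strength 1. Suppose that $Z,Y_1,\dots,Y_k,X_1,\dots,X_k$ are conditionally independent given $\Theta^*$, and let $Q_Z$ be a distribution depending on $Z$. Under any prior,*

$$I(\Theta^*;Z,X^k)\le I(\Theta^*;Z,Y^k)\le I(\Theta^*;Z,X^k)+4k\,\mathbb E\,T(P_{\Theta^*}\|Q_Z).$$

PROOF. Let $B_t=(Z,Y_1,\dots,Y_{t-1},X_{t+1},\dots,X_k)$. Apply Lemma 4 to the posterior given $B_t$, with $Q=Q_Z$. Average over $B_t$ and add $I(\Theta^*;B_t)$. By the chain rule,

$$I(\Theta^*;B_t,X_t)\le I(\Theta^*;B_t,Y_t)\le I(\Theta^*;B_t,X_t)+4\,\mathbb E\,T(P_{\Theta^*}\|Q_Z).$$

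Since $(B_t,Y_t)$ and $(B_{t+1},X_{t+1})$ consist of the same variables, these inequalities can be chained for $t=1,\dots,k$. $\square$

PROOF OF THEOREM 1. Fix a set $S$ with $\mu(S)>0$, and let $\Theta^*$ have the law $\pi=\mu(\cdot\mid S)$. The functions $\underline L$, $\overline L$ and $R_n$, and the posterior $\mu_X$, are still formed from $\mu$. We show that

$$\int\underline L\,d\pi-\log\frac1{\mu(S)}\ \le\ I_\pi(\Theta^*;Y^n)\ \le\ \int\overline L\,d\pi. \tag{8}$$

Part 1 is the case $S=\Theta$.

For the upper bound we may assume that $\int\overline L\,d\pi<\infty$. Let $X$ be a Gaussian observation of $\Phi$ of strength $m$. Given $(\Theta^*,X)$, draw $\tilde\Theta$ from the probability measure $\kappa$ proportional to $e^{-c_+(\Theta^*,\theta)}d\mu_X(\theta)$. By the definition of $\kappa$,

$$D_{KL}(\kappa\|\mu_X)+\int c_+\,d\kappa=-\log\int e^{-c_+}d\mu_X. \tag{9}$$

Put $Z=(X,\tilde\Theta)$ and $Q_Z=Q_{\tilde\Theta}$. For $t>k$ we have

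$$I_\pi(\Theta^*;Y_t\mid Z,Y^{t-1})\le\mathbb ED_{KL}(P_{\Theta^*}\|Q_Z).$$

Together with Lemma 5 and the chain rule, this gives

$$\begin{aligned}I_\pi(\Theta^*;Y^n)&\le I_\pi(\Theta^*;Z,X^k)+\mathbb E\,c_+(\Theta^*,\tilde\Theta)\\&=I_\pi(\Theta^*;X,X^k)+I_\pi(\Theta^*;\tilde\Theta\mid X,X^k)+\mathbb E\,c_+(\Theta^*,\tilde\Theta)\\&\le\int L_{m+k}\,d\pi+\mathbb ED_{KL}(\kappa\|\mu_X)+\mathbb E\,c_+(\Theta^*,\tilde\Theta).\end{aligned}$$

By (9) and (5), the last line equals $\int\overline L\,d\pi$.

For the lower bound, let $X$ now have strength $j$, and put $V=(X,Y^{n-j})$. Lemma 5 with $Z=Y^{n-j}$, applied to the remaining $j$ observations, gives $I_\pi(\Theta^*;Y^n)\ge I_\pi(\Theta^*;V)$. As in [9], we temper the likelihood of the sample. Define

$$f_\theta(V)=g_\theta(X)\prod_{t\le n-j}p_\theta(Y_t)^{1-\alpha},\qquad F(\theta^*,V)=\frac{f_{\theta^*}(V)}{\int f_\theta(V)\,d\mu(\theta)}.$$

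The numerator and denominator of $F(\Theta^*,V)$ are almost surely positive. Integrating over $Y^{n-j}$ gives

$$\mathbb E\big[1/F(\Theta^*,V)\,\big|\,\Theta^*,X\big]=\int\frac{g_\theta(X)}{g_{\Theta^*}(X)}\,e^{-c_-(\Theta^*,\theta)}d\mu(\theta).$$

The right side has mean at most 1. Hence the denominator of $F$ is almost surely finite, and $\log F$ has an integrable negative part. By Jensen's inequality, $\mathbb E\log F\ge\int\underline L\,d\pi$. On the other hand, $\int F(\theta,V)\,d\pi(\theta)\le1/\mu(S)$. The Donsker–Varadhan inequality thus gives

$$\mathbb E\log F\le I_\pi(\Theta^*;V)+\log\frac1{\mu(S)},$$

which completes the proof of (8).

Part 2 follows by conditioning on the exceptional set, in the spirit of Merhav and Feder [15]. Since $M_{n,\mu}\ge\mu(S)M_{n,\pi}$,

$$I_\pi(\Theta^*;Y^n)\le\int R_n\,d\pi\le I_\pi(\Theta^*;Y^n)+\log\frac1{\mu(S)}. \tag{10}$$

Fix $A<\infty$, and let $S$ be either $\{\underline L>R_n+\gamma,\ R_n\le A\}$ or $\{R_n>\overline L+\gamma,\ \overline L\le A\}$. In both cases, if $\mu(S)>0$, then (8) and (10) imply $\gamma\le\log(1/\mu(S))$. Letting $A\to\infty$ shows that each bound fails on a set of measure at most $e^{-\gamma}$. $\square$

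We add two comments. First, the lower bound in (2), applied to $X^n$ with $\alpha=\frac12$, gives

$$G_n\ge-\int d\mu(\theta^*)\log\int e^{-nK(P_{\theta^*},P_\theta)/4}d\mu(\theta).$$

Since $K\ge h^2$, inequality (1) alone recovers the Hellinger lower bound of [9] with $n/2$ in place of $n$. Second, the choice $j=n$ is not always the best one. For two mutually singular distributions, $j=0$ gives the exact answer and $j=n$ does not. This is the reason for keeping $j$ free.

The lower bound extends to dependent observations.

COROLLARY 1. *Let $Y_t$ have the conditional distribution $P_\theta(\cdot\mid y^{t-1})$. Suppose that $\Psi^1,\dots,\Psi^n$ are bounded measurable Hilbert-valued maps such that, for all $t,\theta,\theta'$ and $y^{t-1}$,*

$$\tfrac12\|\Psi^t_\theta-\Psi^t_{\theta'}\|^2\le K\big(P_\theta(\cdot\mid y^{t-1}),P_{\theta'}(\cdot\mid y^{t-1})\big).$$

*Let $X_t$ be conditionally independent Gaussian observations of $\Psi^t$ of strength 1. Then $I(\Theta^*;Y^n)\ge I(\Theta^*;X^n)$ for every prior.*

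PROOF. Condition on $B_t=(Y^{t-1},X_{t+1},\dots,X_n)$, and apply (7) to the family $P_\theta(\cdot\mid Y^{t-1})$ with the posterior as prior. A variance is half the mean squared distance between two independent copies, so the posterior variance of $\Psi^t$ is at most the $v$ in (7). Lemma 2 now gives $I(\Theta^*;X_t\mid B_t)\le I(\Theta^*;Y_t\mid B_t)$. Chain these inequalities as in Lemma 5. $\square$

4.2. *Optimality of the lower bound.* We return to independent observations. Neither the divergence in (1) nor the functional applied to it can be improved.

THEOREM 2.

1. *Let $\phi:[0,\infty)^2\to[0,\infty)$ be symmetric, homogeneous of degree 1 and zero on the diagonal, and put $K_\phi=\int\phi(p,q)$. Replace $K$ by $K_\phi$ in (1) and in the definition of the field. If, for some $n\ge1$, the resulting inequality holds for every prior on every pair of distributions on $\{0,1\}$, then $\phi\le\psi$.*

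2. *For every family, every $n$ and every $\varepsilon>0$, there are a family $\{P'_\theta\}$ and a sample size $N$ such that*

$$nK(P_\theta,P_{\theta'})\le NK(P'_\theta,P'_{\theta'})\quad\text{for all }\theta,\theta',$$

*while $N$ observations from $P'_{\Theta^*}$ carry information at most $(1+\varepsilon)G_n(\mu)$ for every prior $\mu$.*

By part 2, any universally valid lower bound that depends only on $\mu$ and, monotonically, on the numbers $nK(P_\theta,P_{\theta'})$ is at most $G_n$.

We need some properties of $G_s$. Let $v_s$ be the mean posterior variance of $\Phi_{\Theta^*}$ given an observation of strength $s$. It is nonincreasing in $s$. Lemma 2, applied to the posterior, gives $G_{s+\delta}-G_s=\delta v_s/2+O(\delta^2)$ uniformly in $s$. Hence $G_s$ is nondecreasing and concave. Since $G_0=0$,

$$sv_s\le2G_s,\qquad G_{s+m}-G_s\le mv_s/2,\qquad G_{\lambda s}\le\lambda G_s\quad(\lambda\ge1). \tag{11}$$

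PROOF OF THEOREM 2. For part 1, give prior mass $\varepsilon$ to $P$ and $1-\varepsilon$ to $Q$. Then $I(\Theta^*;Y^n)\le\varepsilon nD_{KL}(P\|Q)$. Both states contribute nonnegatively to the right side of (1), which is therefore at least

$$-\varepsilon\,\mathbb E\log\big(\varepsilon+(1-\varepsilon)e^\zeta\big),$$

where $\zeta$ is normal with mean $-nK_\phi(P,Q)$. The logarithm is bounded in absolute value by $|\zeta|$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $K_\phi(P,Q)\le D_{KL}(P\|Q)$.

Now take $P=(\delta a,1-\delta a)$ and $Q=(\delta b,1-\delta b)$. We obtain $\delta\phi(a,b)\le\delta\ell(a,b)+O(\delta^2)$. Thus $\phi\le\ell$, and $\phi\le\psi$ by symmetry.

For part 2, let $P'_\theta$ be the law of a Gaussian observation of $\Phi$ of strength $(1+\varepsilon)n/N$. Then $N$ observations carry information $G_{(1+\varepsilon)n}\le(1+\varepsilon)G_n$.

Two Gaussian shifts whose means are at distance $\Delta$ satisfy

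$$2h^2=4(1-e^{-\Delta^2/8}),\qquad T\le C\Delta^3, \tag{12}$$

where $C$ is an absolute constant. The bound on $T$ follows from (3), using its second term for $\Delta\le1$ and its first term otherwise. By Lemma 1, such shifts satisfy $K\ge2h^2-T\ge\frac12\Delta^2(1-O(\Delta))$. In our case,

$$\tfrac12\Delta^2=(1+\varepsilon)\,nK(P_\theta,P_{\theta'})/N,$$

which tends to 0 uniformly in $\theta,\theta'$. Any sufficiently large $N$ will do. $\square$

There is also a sharp version in terms of the Hellinger distance. Let $H_s(\mu)$ be the information in a Gaussian observation of $2\sqrt{p_\theta}\in L^2(\nu)$ of strength $s$. For $s=n$, this is the white noise model of [16].

COROLLARY 2. *For every family, prior and $n$, we have $I(\Theta^*;Y^n)\ge H_{n/2}(\mu)$. For no $n\ge1$ can $\frac12$ be replaced by a larger constant.*

PROOF. Use Corollary 1 with $\Psi^t_\theta=\sqrt{2p_\theta}$ and $h^2\le K$. If the constant $\lambda$ is admissible, part 1 of Theorem 2 gives $2\lambda(\sqrt a-\sqrt b)^2\le\psi(a,b)$. Taking $a=0$ yields $\lambda\le\frac12$. $\square$

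4.3. *Bounds at every state of Nature.* The exceptional set cannot be removed from the lower bound in (2), as Example 3 will show. For bounded densities, a transform with a Gaussian field gives bounds without exceptions, and the true distribution need not belong to the family.

THEOREM 3. *Let $P$ be any distribution. Suppose that $\nu$ can be chosen so that $p$ and all $p_\theta$ take values in $[a,b]$, where $0\le a\le b<\infty$. Put $u_\theta=p_\theta-p\in L^2(\nu)$ and*

$$\Gamma_s=-\mathbb E\log\int d\mu(\theta)\exp\big[\sqrt s\,\langle u_\theta,W\rangle-s\|u_\theta\|^2/2\big].$$

*The following hold for every prior, the upper bounds being asserted only when $a>0$.*

1. *If $N$ is Poisson with mean $s$, then $\Gamma_{s/b}\le\mathbb E\,D_{KL}(P^N\|M_{N,\mu})\le\Gamma_{s/a}$.*

2. *Let $\bar D=\sup_\theta D_{KL}(P\|P_\theta)$, let $0<\varepsilon<1$ and put $\delta_n=\bar D\sqrt{2n}\,e^{-\varepsilon^2n/8}$. Then*

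$$\Gamma_{(1-\varepsilon)n/b}-\delta_n\le D_{KL}(P^n\|M_{n,\mu})\le\Gamma_{(1+\varepsilon)n/a}+\delta_n.$$

If the densities have a finite measurable envelope, integrable or not, the hypothesis holds with $a=0$ and $b=1$, because the envelope can be absorbed into $\nu$. If $a>0$, then $\bar D\le\log(b/a)$. The two local expansions in the proof are those behind the mismatched estimation identities of Verdú [21] and of Atar and Weissman [2].

PROOF. Let $\pi$ be any prior, and put $\bar u=\int u_\theta\,d\pi$. Note that $\|u_\theta\|^2\le2b$. All error terms below are uniform in $\pi$.

Consider a sample whose size is Poisson with small mean $\delta$. Let $A_\delta(\pi)$ be the relative entropy from its law under $P$ to its mixture law under $\pi$. Sample size 1 contributes $\delta e^{-\delta}D_{KL}(P\|M_{1,\pi})$. By convexity, larger sizes contribute between 0 and $\delta^2\bar D$. For $x,y\in[a,b]$, Taylor's formula puts $\ell(x,y)$ between $(x-y)^2/(2b)$ and $(x-y)^2/(2a)$. Hence

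$$\frac{\delta\|\bar u\|^2}{2b}-\delta^2\le A_\delta(\pi)\le\frac{\delta\|\bar u\|^2}{2a}+\delta^2\bar D. \tag{13}$$

For a Gaussian observation of $u$ of strength $\delta$, which is pure noise under $P$, the corresponding relative entropy is $-\mathbb E\log\Lambda$ with $\Lambda=\int g_\theta(W)\,d\pi$. Here $\mathbb E\Lambda=1$ and

$$\mathbb E(\Lambda-1)^2=\iint e^{\delta\langle u_\theta,u_{\theta'}\rangle}d\pi\,d\pi-1=\delta\|\bar u\|^2+O(\delta^2).$$

Each $g_\theta(W)$ is lognormal, so Jensen's inequality gives $\mathbb E(\Lambda-1)^6=O(\delta^3)$ and $\mathbb E\Lambda^{-6}=O(1)$. The second-order Taylor expansion of $\log\Lambda$ at 1 has remainder at most $|\Lambda-1|^3\max(1,\Lambda^{-3})$. By the Cauchy–Schwarz inequality,

$$-\mathbb E\log\Lambda=\delta\|\bar u\|^2/2+O(\delta^{3/2}). \tag{14}$$

Split the Poisson sample of mean $s$ into $J$ independent samples of mean $\delta=s/J$. Replace these, one at a time, by Gaussian observations of strength $\delta/b$. At each step, the chain rule writes the total relative entropy as that of the other $J-1$ components plus a conditional term. If the former is infinite, the total is infinite both before and after the step. Otherwise the conditional term is an average of (13) before the step and of (14), at strength $\delta/b$, after it. In both averages $\pi$ is the posterior given the other components.

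Each step therefore increases the total by at most $O(\delta^{3/2})$, and the final total is $\Gamma_{s/b}$. Letting $J\to\infty$ proves the lower bound in part 1. With strength $\delta/a$, each step decreases the total by at most $O(\delta^{3/2})$, which proves the upper bound.

For part 2 we may assume that $\bar D<\infty$. Let $r_t=D_{KL}(P^t\|M_{t,\mu})$. Each predictive distribution is a mixture of the $P_\theta$, so $0\le r_{t+1}-r_t\le\bar D$. Thus

$$\mathbb Er_N-\bar D\,\mathbb E(N-n)^+\le r_n\le\mathbb Er_N+\bar D\,\mathbb E(n-N)^+.$$

Take $s=(1-\varepsilon)n$ on the left and $s=(1+\varepsilon)n$ on the right. In each case, Chernoff's bound shows that the positive part is nonzero with probability at most $e^{-\ell(n,s)}\le e^{-\varepsilon^2n/4}$. It is also at most $|N-s|$. By the Cauchy–Schwarz inequality, its mean is at most $\sqrt{2n}\,e^{-\varepsilon^2n/8}$. $\square$

**5. Matching bounds on the Bayes and minimax risks.** In Theorem 1, take $j=k=n$ and $Q_\theta=P_\theta$. Let $X$ have strength $m$, and let $\Theta'$ be drawn from $\mu_X$, conditionally independently of $\Theta^*$. Jensen's inequality in (5) gives

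$$G_n\le I(\Theta^*;Y^n)\le\int\overline L\,d\mu\le G_{n+m}+4n\,\mathbb E\,T(P_{\Theta^*}\|P_{\Theta'}). \tag{15}$$

The extreme terms are close under a condition of Lindeberg type.

COROLLARY 3. *Let $0<\omega\le\frac18$. Suppose that $\Theta$ has a partition into $J$ Borel sets, within each of which $T(P_\theta\|P_{\theta'})\le\omega h^2(P_\theta,P_{\theta'})$. Then, for every prior and every $n$,*

$$G_n\le I(\Theta^*;Y^n)\le(1+6\sqrt\omega)\,G_n+\log J.$$

PROOF. Suppose first that $J=1$. Put $\eta=\sqrt{8\omega}\le1$ and $m=\eta n$. By Lemma 1 and (11),

$$\mathbb E\,T(P_{\Theta^*}\|P_{\Theta'})\le\omega\,\mathbb EK(P_{\Theta^*},P_{\Theta'})=\omega v_m\le2\omega G_n/m.$$

The right side of (15) is thus at most $(1+\eta+8\omega/\eta)G_n\le(1+6\sqrt\omega)G_n$.

In general, condition on the cell containing $\Theta^*$. This lowers $I(\Theta^*;Y^n)$ by at most $\log J$, and it does not raise the Gaussian information. $\square$

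Taking suprema over priors in (1) shows that every family satisfies

$$R_n^{\rm minimax}\ge\sup_\mu G_n(\mu),$$

the capacity of a Gaussian channel. If a finite partition as in Corollary 3 exists for every $\omega$, and $R_n^{\rm minimax}\to\infty$, then the ratio of the two sides tends to 1.

In finite dimensions the difference itself tends to 0.

COROLLARY 4. *Suppose that $T\le Bh^3$ throughout the family. Suppose also that, for all $r\ge\varepsilon>0$, an $\varepsilon$-separated subset of an $h$-ball of radius $r$ has at most $A(r/\varepsilon)^D$ points. Then there is a constant $C=C(A,B,D)$ such that, for every prior and every $n\ge1$,*

$$0\le I(\Theta^*;Y^n)-G_n\le Cn^{-1/5}.$$

*The same bounds hold for $R_n^{\rm minimax}-\sup_\mu G_n(\mu)$.*

PROOF. We use the net argument of Le Cam and Birgé (see [3]). The metric $\Delta(\theta,\theta')=\|\Phi_\theta-\Phi_{\theta'}\|$ lies between $\sqrt2\,h$ and $2h$. Choose a maximal $s^{-1/2}$-separated set for $\Delta$; it is finite. Let $\hat\theta$ maximize over this set the likelihood of a Gaussian observation $X$ of strength $s$.

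Fix $\theta^*$, and let $\theta_0$ be a net point within $s^{-1/2}$ of it. Consider a net point $\theta$ with $t=\sqrt s\,\Delta(\theta,\theta^*)>1$. Under $\theta^*$, the variable $\log(g_\theta(X)/g_{\theta_0}(X))$ is normal, with mean at most $-(t^2-1)/2$ and standard deviation at most $t+1$. Hence $\Pr(\hat\theta=\theta)\le e^{-(t-1)^2/8}$. There are $O(i^D)$ net points with $t\le i$, so summation gives

$$\mathbb E\Delta(\hat\theta,\Theta^*)^3=O(s^{-3/2}).$$

A posterior draw $\Theta'$ has the same joint law with $X$ as $\Theta^*$ has. The triangle inequality therefore gives $\mathbb E\Delta(\Theta^*,\Theta')^3=O(s^{-3/2})$, and hence $v_s=O(1/s)$. By (11), the extreme terms of (15) differ by $O(m/n+nm^{-3/2})$. Take $m=n^{4/5}$. $\square$

**6. Examples.** The first two examples are the regular cases considered in [9].

EXAMPLE 1. Consider a minimal exponential family whose natural parameter ranges over a compact subset of the interior of the natural parameter space in $\mathbb R^D$. Then $h$ is equivalent to Euclidean distance. Also $T=O(|\theta-\theta'|^3)$, by the second term of (3) for close pairs and the first term otherwise. Corollary 4 applies, and the two sides of part 1 of Theorem 1 differ by $O(n^{-1/5})$. For a smooth prior, both sides therefore reproduce the expansion of Clarke and Barron [4], including its constant term, whereas the two sides of (2) stay $D\log2$ apart. The same error bound holds for singular priors and for priors that vary with $n$.

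EXAMPLE 2. Let each observation be the function $\theta$ on $[0,1]$ in white noise of level $\sigma$, and let $\mu$ be Wiener measure. The bounds (2) give $3\sqrt n/(8\sigma)$ and $3\sqrt n/(4\sigma)$ asymptotically [9]. The exact value is $\frac12\log\cosh(\sqrt n/\sigma)$.

To evaluate (6) with $Q_\theta=P_\theta$, write the Karhunen–Loève coefficients of $\Theta^*$ as $\sqrt{\lambda_i}\,\xi_i$, where $\lambda_i\asymp i^{-2}$. Obtain $\tilde\Theta$ by replacing $\xi_i$ with $r_i\xi_i+(1-r_i^2)^{1/2}\xi_i'$. Here the $\xi_i'$ are independent standard normal variables, $r_i\ge0$ and $1-r_i^2=\min\{1,(i/J)^2\}$. Then $\tilde\Theta$ has law $\mu$, and

$$I(\Theta^*;\tilde\Theta)=\sum_{i\le J}\log\frac Ji\le J,\qquad \mathbb E\|\Theta^*-\tilde\Theta\|_2^2=O(1/J).$$

The difference $\Theta^*-\tilde\Theta$ is Gaussian, so the third moment of its norm is $O(J^{-3/2})$. Jensen's inequality gives $-\log\int e^{-c}d\mu\le D_{KL}(\kappa\|\mu)+\int c\,d\kappa$ for any $\kappa$. Take $\kappa$ to be the conditional law of $\tilde\Theta$ and use (12). The two sides of (6) then differ by $O(J+nJ^{-3/2})$. With $J=\lceil n^{2/5}\rceil$, both equal

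$$\frac{\sqrt n}{2\sigma}+O(n^{2/5}).$$

EXAMPLE 3. The following construction is familiar from uniformity testing [17]. Let $P=\nu$ be uniform on $\{1,\dots,J\}\times\{\pm1\}$. Let $p_\theta(i,z)=1+z\theta_i/2$, with $\theta$ uniform on $\{\pm1\}^J$. The density of $M_{n,\mu}$ is at least $2^{-n}$, and it equals 1 unless some index $i$ is repeated. Hence $D_{KL}(P^n\|M_{n,\mu})\to0$ as $J\to\infty$. The left side of (2), evaluated at $P$, is a positive multiple of $n$ that does not depend on $J$, so it fails badly as a lower bound at $P$. Theorem 3 applies with $a=\frac12$ and $b=\frac32$.

**7. Discussion and open problems.** Among all experiments with given values of $nK$, the Gaussian shift is the least informative, whatever the prior. Together with the third-order upper bound, this removes the gap in the theorem of Haussler and Opper for regular families, while keeping the generality of that theorem.

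We have not shown that the bounds match when the likelihood ratios of nearby distributions stay far from 1, as happens when the support depends on the parameter. In that case $T$ is no longer of smaller order than $h^2$, and a sharp comparison would presumably need a Poisson component. We also do not know whether the constant 4 in Theorem 1 or the exponent $\frac15$ in Corollary 4 is optimal. Finally, Corollary 1 requires a bound on $K$ that is uniform over the past. A version using only an average over the past would cover many more dependent processes.

## APPENDIX

PROOF OF LEMMA 3. We may assume that $\mathbb E\tau(\xi,b)<\infty$. If $b=0$, this forces $\xi=0$ almost surely, and there is nothing to prove. Otherwise, by homogeneity, we may take $b=1$. Then $\mathbb E\ell(\xi,1)<\infty$. Define

$$w(a)=\int_0^1\log^+\frac au\,du-1=\begin{cases}a-1,&a\le1,\\ \log a,&a\ge1.\end{cases}$$

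By (4) and the Cauchy–Schwarz inequality, $\frac12(w(a)-w(a'))^2\le\psi(a,a')$. Therefore

$$\operatorname{Var}w(\xi)\le\mathbb E\psi(\xi,\xi'),\qquad \tfrac12w(a)^2\le\ell(a,1).$$

Put $\bar\xi=\mathbb E\xi$ and $\bar w=\mathbb Ew(\xi)$. Since $\mathbb E\ell(\xi,\bar\xi)=\mathbb E\ell(\xi,1)-\ell(\bar\xi,1)$,

$$\mathbb E\ell(\xi,\bar\xi)-\tfrac12\mathbb E\psi(\xi,\xi')\le\mathbb E\big[\ell(\xi,1)-\tfrac12w(\xi)^2\big]+\tfrac12\big[\bar w^2-w(\bar\xi)^2\big]. \tag{16}$$

We show that each of the two terms on the right is at most $\mathbb E\tau(\xi,1)$.

Consider the first term. For $a=1-x\le1$, we have $\ell(a,1)=\sum_{i\ge2}x^i/(i(i-1))$. The coefficients decrease, so

$$\ell(a,1)-x^2/2\le x\,\ell(a,1)=\tau(a,1).$$

For $a=e^t\ge1$,

$$\ell(a,1)-\frac{t^2}2=\int_0^txe^x(1-e^{-x})\,dx\le(1-e^{-t})\,\ell(a,1)\le\tau(a,1).$$

Now consider the second term. The function $w$ is concave, so $\bar w\le w(\bar\xi)\le\bar\xi-1$. If $\bar w\ge0$, the term is nonpositive. Suppose that $\bar w<0$, and put

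$$z=\mathbb E(1-\xi)^+,\qquad \beta(a)=a-1-w(a)\ge0.$$

Then $|\bar w|\le z\le1$, and convexity of the square gives

$$\tfrac12\big[\bar w^2-w(\bar\xi)^2\big]\le|\bar w|\,\big(w(\bar\xi)-\bar w\big)\le z\,\mathbb E\beta(\xi).$$

By Young's inequality and $z\le1$, we have $z\beta\le z^3/3+\beta\min\{1,\sqrt\beta\}$. By Jensen's inequality, $z^3\le\mathbb E((1-\xi)^+)^3$. It therefore suffices to check that

$$\tfrac13\big((1-a)^+\big)^3+\beta(a)\min\big\{1,\sqrt{\beta(a)}\big\}\le\tau(a,1).$$

For $a\le1$, this holds because $\beta(a)=0$ and $\tau(a,1)\ge(1-a)^3/2$. For $a\ge1$, it holds because $\beta(a)=\psi(a,1)\le\ell(a,1)$ and $\beta(a)\le(a-1)^2$. Substitution in (16) proves the lemma. $\square$
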